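# The cost of adding the employer frame: constant-factor bounds for linear workloads under approximate concentrated privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haney et al. introduced a privacy policy for linked employer-employee data that hides each worker and hides all the counts of an establishment, jointly, to within a factor $1+\alpha$. We determine what the protection of employers costs, up to universal constants, for every workload of linear queries under mean squared error. We use $\delta$-approximate $\rho$-concentrated privacy, with $\rho\le1$, $0<\delta\le\rho/4$, and $\alpha$ at most a small multiple of $\sqrt{\rho/\ln(2/\delta)}$.

Any mechanism that protects only workers, run with half the budget, can be made to protect employers too. The added squared error on a database $x$ is $O(\alpha^2\Lambda(x)^2/\rho)$, where $\Lambda(x)$ is a factorization norm computed from one random worker per establishment. Conversely, every private mechanism incurs squared error of this order on databases obtained from $x$ by filling each establishment with copies of one of its own workers. This gives the minimax cost of the employer frame for any bounds on establishment sizes. The mechanism combines Gaussian noise with a sample survey. Under a further restriction on $\alpha$, we obtain the analogous result for the maximum error of $m$ queries, within a factor $O(\log m)$.

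## 1 Introduction

This paper determines how much accuracy a statistical agency must give up to protect employers as well as workers. The motivating product is the Census Bureau's LODES, which crosses workplace attributes such as industry and location with worker attributes such as age, sex and race. A few large establishments dominate many of its cells. Workplace counts have traditionally been protected by noise infusion [1], which carries no formal guarantee.

Haney et al. [9] used the Blowfish framework [11] to write down a formal policy for such data. They gave algorithms for a single count, based on a logarithmic transformation and on smooth sensitivity [19]. Whole tables are harder, because one change to an employer moves many cells at once. In the later version of their work [10], the corresponding policy is called weak ER-EE privacy, and a table with $d$ worker categories costs $d$ times the privacy budget.

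Subsequent work has developed other transformations and noise distributions for establishment data [6, 22]. We know of no earlier characterization of the best possible error under the employer-employee policy. For ordinary differential privacy, mechanisms within polylogarithmic factors of optimal for every workload are given in [15, 16], and the Gaussian mechanism is known to be nearly optimal among unbiased mechanisms [17].

We work with the neighbors of [9] and with approximate concentrated privacy, in the parameter range (1) of Section 2. Our contributions are as follows.

- **An algorithm for employers.** We give an unbiased algorithm for any linear workload, with squared error $O(\alpha^2\Lambda(x)^2/\rho)$. It fits Gaussian noise to a pilot sample of one worker per establishment. It estimates whatever that noise fails to cover from a further sample of about $\rho/\alpha^2$ workers per establishment. It needs no prior bounds on the data.
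- **A matching lower bound.** Every private mechanism, biased or not, has average squared error $\Omega(\alpha^2\Lambda(x)^2/\rho)$ on the *clones* of $x$. In a clone, each establishment consists of copies of one of its own workers. No constant depends on the workload, the number of establishments or the number of worker types.
- **A theorem for combining the frames.** A mechanism that protects only workers and one that protects only employers can be combined as black boxes, with a factor 2 of slack in the parameters. Their errors add.
- **Maximum error.** If also $\alpha=O(\sqrt\rho/\log m)$, we determine the employer term for the maximum error of $m$ queries within a factor $O(\log m)$.

For a marginal table with given bounds on establishment sizes, the answer is explicit. The minimax employer term is of order $\alpha^2/\rho$ times the sum of the squared sizes of the $d$ largest establishments in each workplace cell.

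Several ingredients have precedents. Sampling from a smoothed histogram was used for privacy in [14, 21]. Privately released establishment values are used to calibrate Gaussian noise in [22], and secret noisy thresholds are standard [4, 13]. Our estimator has the form of a survey difference estimator [20]. Treating the large directions of a workload differently from the rest goes back to [15, 16], where the rest is handled by projection. Our main new tool is Lemma 5.1, a dimension-free analogue for ellipsoids of the sampling lemma of Gärtner and Welzl [7].

**Organization** Section 2 gives definitions, and Section 3 explains the obstacles. Section 4 defines $\Lambda$ and states the lower bound. Section 5 presents the algorithms, and Section 6 evaluates the bounds on marginals. Proofs are in the appendix.

## 2 Preliminaries

**Database and Queries** There are $n$ establishments, whose attributes are public, and a finite set $\mathcal V$ of worker types. A database is an array $x$ of nonnegative integers, where $x_{iv}$ counts the workers of type $v$ at establishment $i$. The size of establishment $i$ is $|x_i|=\sum_v x_{iv}$. Inequalities between databases are entrywise. As in the algorithms of [9], queries do not involve private workplace attributes other than employment.

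**Definition 2.1 (Workload and Error)** *A workload is a collection of vectors $w_{iv}\in\mathbb R^m$. Its answer is $q(x)=\sum_{i,v}x_{iv}w_{iv}$. The error of a mechanism $\mathcal M$ is*
$$\mathrm{err}(\mathcal M,x)=\big(\mathbb E\|\mathcal M(x)-q(x)\|_2^2\big)^{1/2}.$$
*We write $\mathrm{err}_\infty$ for the same quantity with the $\ell_\infty$ norm.*

This covers any weighted collection of marginals, overlapping or not.

**Privacy Policy** We use the two kinds of neighbors in [9], reading $\alpha$-closeness symmetrically.

**Definition 2.2 (Neighbors)** *Two databases are worker neighbors if they differ by 1 in a single entry. They are $\alpha$-employer neighbors if they agree outside one establishment $i$ and*
$$|x_{iv}-x'_{iv}|\le\alpha\min(x_{iv},x'_{iv})\quad\text{for all }v.$$

Let $D_\lambda$ denote Rényi divergence. Write $P\approx_{\rho,\delta}Q$ if there are decompositions $P=(1-\delta)P'+\delta P''$ and $Q=(1-\delta)Q'+\delta Q''$ such that $D_\lambda(P'\|Q')$ and $D_\lambda(Q'\|P')$ are at most $\rho\lambda$ for all $\lambda>1$. This is the relation underlying approximate zero-concentrated privacy [3].

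**Definition 2.3 (Privacy)** *A mechanism is $(\rho,\delta)$-private on a family $\mathcal F$ of databases if $\mathcal M(x)\approx_{\rho,\delta}\mathcal M(x')$ for all worker neighbors and all $\alpha$-employer neighbors in $\mathcal F$. It is private for one kind of neighbor if the condition is imposed on that kind only.*

We use the following standard facts [3].

- **(F1)** If $P\approx_{\rho_1,\delta_1}Q$, and a second stage has conditional laws that are $\approx_{\rho_2,\delta_2}$ at every outcome in the common support of $P$ and $Q$, then the joint laws are $\approx_{\rho_1+\rho_2,\delta_1+\delta_2}$. Post-processing preserves the relation.
- **(F2)** $N(0,\sigma^2I)\approx_{\|y\|^2/2\sigma^2,\,0}N(y,\sigma^2I)$.
- **(F3)** $(\epsilon,\delta)$-indistinguishability implies $\approx_{\epsilon^2/2,\delta}$. The relation $\approx_{\rho,\delta}$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},2\delta)$-indistinguishability.

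Our algorithms assume
$$0<\rho\le1,\qquad 0<\delta\le\rho/4,\qquad 0<\alpha\le\tfrac1{16}\sqrt{\rho/\ell},\qquad\text{where }\ell=\ln(2/\delta).\tag{1}$$
In terms of $(\epsilon,\delta)$, the last condition is $\alpha=O(\epsilon/\ln(1/\delta))$. Up to a constant, this is the condition required by the Smooth Laplace algorithm of [9].

**Bounded Noise** Given $\sigma,\Delta>0$, put $B=\Delta+\sigma\sqrt{2\ell}$. Let $TG(\sigma,\Delta)$ be the distribution $N(B,\sigma^2)$ conditioned on $[0,2B]$.

**Lemma 2.4** *If $\eta\sim TG(\sigma,\Delta)$ and $|t|\le\Delta$, then $\eta\approx_{\Delta^2/2\sigma^2,\,\delta/2}\eta+t$.*

## 3 Challenges in Releasing Whole Tables

- **Worker categories do not compose in parallel.** One employer neighbor can scale every age group at once. Parallel composition across such groups, suggested in [9], therefore does not apply [10].
- **The right shape for the noise is confidential.** An establishment of size $K$ might employ only one of $d$ categories. Gaussian noise that does not depend on which one has total variance of order $d\alpha^2K^2/\rho$. Noise shaped to the actual workforce discloses the workforce.
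- **Sampling does not share noise.** A sample of $\rho/\alpha^2$ workers protects that establishment with total variance $O(\alpha^2K^2/\rho)$, whatever $d$ is. But these variances add over establishments, whereas one Gaussian can hide many establishments at once.
- **Sampling exposes workers.** A sampled worker of a rare type is revealed. Padding every type with fictitious workers prevents this, at a cost that grows with $|\mathcal V|$.

## 4 A Benchmark for Linked Employer-Employee Data

### 4.1 One Worker per Establishment

For $S\succeq0$, let $\mathcal E(S)=\{S^{1/2}y:\|y\|_2\le1\}$. This ellipsoid contains a vector $u$ exactly when $uu^\top\preceq S$.

**Definition 4.1** *For a tuple $u=(u_1,\dots,u_n)$ of vectors in $\mathbb R^m$, let*
$$\gamma(u)^2=\min\{\operatorname{tr}T:\ T\succeq u_iu_i^\top\text{ for all }i\}.$$
*Let $T(u)$ be a minimizer, chosen by a fixed rule.*

This is the usual factorization norm [5, 17]. Up to scaling, $\gamma(u)^2$ is the least total variance of Gaussian noise that hides a shift by any one $u_i$. We use the following form of its dual.

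**Lemma 4.2** *We have $\gamma(u)^2=\max\{\sum_i\langle z_i,u_i\rangle^2:\sum_iz_iz_i^\top\preceq I\}$. In particular, $\gamma$ is a norm, and it does not increase when the $u_i$ are multiplied by scalars in $[0,1]$.*

**Definition 4.3 (Transversals and Clones)** *A transversal of $x$ chooses a type $v_i$ with $x_{iv_i}>0$ at each nonempty establishment. Put $u(x,v)_i=|x_i|\,w_{iv_i}$, and $u(x,v)_i=0$ at empty establishments.*

*The set of clones $\mathcal C(x,v)$ consists of the databases in which each establishment $i$ has at most $|x_i|$ workers, all of type $v_i$. Finally, let*
$$\Lambda(x)^2=\mathbb E_v\,\gamma(u(x,v))^2,$$
*where $v_i$ is the type of a uniformly random worker of establishment $i$, independently for each $i$.*

### 4.2 A Lower Bound

**Theorem 4.4** *Let $0<\rho\le1$, $0\le\delta\le\rho/4$ and $0<\alpha\le\sqrt\rho$. For every database $x$ and transversal $v$, there is a distribution $\pi$ on $\mathcal C(x,v)$ such that every mechanism that is $(\rho,\delta)$-private on $\mathcal C(x,v)$ satisfies*
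$$\mathbb E_{y\sim\pi}\,\mathrm{err}(\mathcal M,y)^2\ \ge\ \frac{\alpha^2}{4096\,\rho}\,\gamma(u(x,v))^2.$$
*Averaging over a random transversal gives the bound $\alpha^2\Lambda(x)^2/(4096\rho)$.*

The mechanism may be biased, and it may know $x$ and $v$. The proof is a discrete version of the van Trees argument [8], applied along the dual directions $z_i$. Related directional arguments for oblivious and unbiased mechanisms appear in [5, 17].

**Discussion:** Like the in-neighbors of Huang, Liang and Yi [12], clones contain only records that occur in $x$. Unlike in-neighbors, they can be far from $x$. We do not claim a lower bound at $x$ itself, where a mechanism tuned to that workforce composition can do better.

## 5 Algorithms

We first protect employers alone, and then add workers.

### 5.1 Pilot-Survey Algorithm

Algorithm 1 turns each establishment into a distribution $p_i$ whose mean is that establishment's contribution to the answer. Employer neighbors change all the probabilities by a small factor, so draws from $p_i$ cost little privacy.

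**Algorithm 1** Pilot-Survey

> **Require:** a database $h$, and $\alpha,\rho,\delta$ satisfying (1)
>
> **Ensure:** an estimate of $q(h)$
>
> 1. Set $\beta\leftarrow2\alpha$ and $k\leftarrow\lfloor\rho/\beta^2\rfloor-1$.
> 2. For each $i$, sample $\eta_i\sim TG(\beta\sqrt{2/\rho},\beta)$ and set $N_i\leftarrow2|h_i|e^{\eta_i}$.
> 3. Let $p_i$ put mass $h_{iv}/N_i$ on $N_iw_{iv}$ for each $v$ with $h_{iv}>0$, and the remaining mass on $0$.
> 4. For each $i$, sample $u_i^0,u_i^1,\dots,u_i^k$ independently from $p_i$.
> 5. Set $S\leftarrow3\,T(u_1^0,\dots,u_n^0)$. Let $a(y)$ be the point of $\mathcal E(S)$ nearest to $y$, and let $b(y)=y-a(y)$.
> 6. Sample $g\sim N(0,\frac{\beta^2}{2\rho}S)$ and return
> $$\sum_i\mathbb E_{y\sim p_i}a(y)\;+\;g\;+\;\frac1k\sum_i\sum_{l=1}^kb(u_i^l).$$

The computation consists of one semidefinite program and one projection for each nonzero count. Privacy and unbiasedness hold for any $S\succeq0$ computed from the pilot $u^0$.

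One draw says very little about any particular $p_i$. The next lemma shows that the pilot nevertheless leaves a small total remainder, in every dimension.

**Lemma 5.1** *(a) For every tuple $u$ there are $c_1,\dots,c_n\ge0$ with $\sum_ic_i^2=\gamma(u)^2$ such that the following holds. If $u^{i\leftarrow y}$ is $u$ with its $i$-th entry replaced by $y\in\mathbb R^m$, then*
$$yy^\top\preceq3T(u)+\mu I,\qquad\text{where }\ \mu=2c_i^2+\gamma(u^{i\leftarrow y})^2-\gamma(u)^2\ \ge0.$$

*(b) Let $u_1,\dots,u_n$ be independent, finitely supported random vectors, and let $u'$ be an independent copy of $u$. Then*
$$\mathbb E\sum_i\operatorname{dist}\big(u_i',\mathcal E(3T(u))\big)^2\le2\,\mathbb E\,\gamma(u)^2.$$

**Theorem 5.2** *Assume (1). Algorithm 1 is $(\rho,\delta)$-private for $2\alpha$-employer neighbors. It is unbiased, and its squared error on $h$ is at most $352\,\alpha^2\Lambda(h)^2/\rho$.*

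### 5.2 Combining the Two Frames

Counts are integers, so an employer neighbor cannot change a count below $1/\alpha$. Algorithm 2 cuts each count at a secret threshold in this range. Changing an employer affects only the part above the threshold. Adding a worker and raising the threshold by one affects only the part below it.

**Algorithm 2** Threshold Split

> **Require:** a database $x$, mechanisms $\mathcal M_0$ and $\mathcal M_1$, and $\alpha,\rho,\delta$ satisfying (1)
>
> **Ensure:** an estimate of $q(x)$
>
> 1. For each $(i,v)$, sample $\eta_{iv}\sim TG(\rho^{-1/2},1)$ and set $\tau_{iv}\leftarrow\lfloor\eta_{iv}\rfloor$.
> 2. Set $x^{\rm lo}\leftarrow\min(x,\tau)$ and $x^{\rm hi}\leftarrow x-x^{\rm lo}$.
> 3. Return $\mathcal M_0(x^{\rm lo})+\mathcal M_1(x^{\rm hi})$, using independent randomness.

Call a family $\mathcal F$ *downward closed* if $y\le x\in\mathcal F$ implies $y\in\mathcal F$. The family of all databases is an example.

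**Theorem 5.3** *Assume (1), and let $\mathcal F$ be downward closed. On $\mathcal F$, let $\mathcal M_0$ be $(\rho/2,\delta/2)$-private for worker neighbors, and let $\mathcal M_1$ be $(\rho,\delta)$-private for $2\alpha$-employer neighbors. Then Algorithm 2 is $(\rho,\delta)$-private on $\mathcal F$. With error measured in any norm, its error on $x\in\mathcal F$ is at most*
$$\max_{y\le x}\mathrm{err}(\mathcal M_0,y)+\max_{y\le x}\mathrm{err}(\mathcal M_1,y).$$
*For the Euclidean norm and unbiased $\mathcal M_1$, the same bound holds with all three errors squared.*

Taking $\mathcal M_1$ to be Algorithm 1 gives our main result.

**Theorem 5.4** *Assume (1). Fix any workload and any mechanism $\mathcal M_0$ that is $(\rho/2,\delta/2)$-private for worker neighbors on a downward closed family $\mathcal F$. There is a mechanism $\mathcal M$ that is $(\rho,\delta)$-private on $\mathcal F$ and satisfies, for every $x\in\mathcal F$,*
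$$\mathrm{err}(\mathcal M,x)^2\le\max_{y\le x}\mathrm{err}(\mathcal M_0,y)^2+352\,\frac{\alpha^2}{\rho}\Lambda(x)^2.$$
*It is unbiased if $\mathcal M_0$ is.*

Let $\mathrm{OPT}_{\rho,\delta}(\mathcal F)$ be the infimum of $\sup_{x\in\mathcal F}\mathrm{err}(\mathcal M,x)^2$ over mechanisms that are $(\rho,\delta)$-private on $\mathcal F$. Define $\mathrm{OPT}^{\rm w}_{\rho,\delta}(\mathcal F)$ in the same way with worker neighbors only. Put $\Lambda(\mathcal F)=\sup_{x\in\mathcal F}\Lambda(x)$.

**Corollary 5.5** *Assume (1). Let $\mathcal F$ be downward closed and contain the clones of its members. Then, for every workload,*
$$\frac12\Big(\mathrm{OPT}^{\rm w}_{\rho,\delta}(\mathcal F)+\frac{\alpha^2\Lambda(\mathcal F)^2}{4096\,\rho}\Big)\le\mathrm{OPT}_{\rho,\delta}(\mathcal F)\le\mathrm{OPT}^{\rm w}_{\rho/2,\delta/2}(\mathcal F)+\frac{352\,\alpha^2\Lambda(\mathcal F)^2}{\rho}.$$

This applies to every family defined by upper bounds on establishment sizes, with or without a list of the types that each establishment can employ. Algorithm 1 attains the employer term for all these families without being told which one holds. The remaining term is the ordinary differential privacy problem, for which one can use the mechanisms of [15, 16, 17].

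**Discussion:** For an $(\epsilon,2\delta)$ guarantee with $\epsilon\le1$, take $\rho=\epsilon^2/(16\ln(1/\delta))$. When (1) holds, the employer term in the error is $O(\alpha\Lambda\sqrt{\ln(1/\delta)}/\epsilon)$. By (F3), Theorem 4.4 gives the lower bound $\Omega(\alpha\Lambda/\epsilon)$ for such mechanisms. In that parametrization, the bounds match within a factor $O(\sqrt{\ln(1/\delta)})$.

### 5.3 An Algorithm for Maximum Error

For a set $J$ of queries, let $u|_J$ restrict each vector of the tuple $u$ to the coordinates in $J$. Define
$$\Lambda_\infty(x)=\max_v\ \max_{J\ne\emptyset}\ \frac{\gamma(u(x,v)|_J)}{\sqrt{|J|}},$$
where $v$ ranges over the transversals of $x$.

A survey estimates its own variance. We can therefore publish the more accurate half of the answers and repeat on the rest. The algorithm is given in Appendix H.

**Theorem 5.6** *Let $R=\lfloor\log_2m\rfloor+1$. Assume (1) and $\alpha\le\sqrt\rho/(2R)$. For $\mathcal F$ and $\mathcal M_0$ as in Theorem 5.4, there is a mechanism $\mathcal M$ that is $(\rho,\delta)$-private on $\mathcal F$ and satisfies, for every $x\in\mathcal F$,*
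$$\mathrm{err}_\infty(\mathcal M,x)\le\max_{y\le x}\mathrm{err}_\infty(\mathcal M_0,y)+O(R)\,\frac{\alpha}{\sqrt\rho}\Lambda_\infty(x).$$
*Every mechanism that is $(\rho,\delta)$-private on the clones of $x$ has $\mathrm{err}_\infty\ge\alpha\Lambda_\infty(x)/(64\sqrt\rho)$ on one of them.*

## 6 Evaluation on Marginals

**Queries:** Consider a marginal that partitions the establishments into workplace cells and the worker types into $d$ nonempty categories. Each $w_{iv}$ is then a standard basis vector. For $\mathcal M_0$, one can add $N(0,1/\rho)$ noise to each entry of the table.

**Corollary 6.1** *For such a marginal and $\mathcal F=\{x:|x_i|\le K_i\text{ for all }i\}$, with integers $K_i$,*
$$\Lambda(\mathcal F)^2=\sum_{\text{workplace cells}}\big(\text{sum of the }d\text{ largest values of }K_i^2\text{ in the cell}\big).$$
*A cell with fewer than $d$ establishments contributes all of its values.*

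Haney et al. [9] suggested that noise infusion loses accuracy because it perturbs each record separately. The next result quantifies this loss for formally private algorithms. Call an algorithm *local* if it applies an independent $(\rho,\delta)$-private mechanism to each establishment and post-processes the results.

**Corollary 6.2** *For local algorithms and any workload, Theorem 4.4 holds with $\sum_i\|u(x,v)_i\|_2^2$ in place of $\gamma(u(x,v))^2$.*

**Results:** Take one workplace cell with $n$ establishments of size at most $K$, where $K\ge2/\alpha$. The table gives the order of the worst-case employer term, in units of $\alpha^2K^2/\rho$.

| Method | Squared error |
|---|---|
| Each count gets budget $\rho/d$ and noise scaled to its largest contributor | $d\min(n,d)$ |
| One Gaussian whose covariance depends only on the size bounds | $d$ |
| Any local algorithm | at least $n$ |
| Algorithm 1, matching the lower bound | $\min(n,d)$ |

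Skewness helps further. If the $j$-th largest establishment has size at most $K/j$, then $\Lambda^2\le\pi^2K^2/6$ for every $d$ and $n$. The employer term for the whole demographic breakdown is then within a constant of the term for the cell total alone.

## 7 Conclusions

In the range (1), protecting employers adds a term of order $\alpha^2\Lambda^2/\rho$ to the squared error of protecting workers, for every linear workload. Gaussian noise fitted to a pilot sample, together with a small survey, attains this term.

We have not optimized the constants or run experiments. Our lower bound covers pure privacy, but our algorithms need $\delta>0$, and we leave the pure case open. We also leave open how closely one mechanism can compete with mechanisms that know each workforce's composition approximately.

## A Proof of Lemma 2.4

**Proof:** We may assume $t\ge0$. Put $Z=\eta-B$ and $\varphi(z)=e^{-z^2/2\sigma^2}$. The common support of $Z$ and $Z+t$ is $A=[-B+t,B]$. Let $P'$ and $Q'$ be their laws conditioned on $A$.

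The reflection $z\mapsto t-z$ preserves $A$ and exchanges the two laws. So it suffices to bound one of the two divergences, and both laws put the same mass outside $A$. That mass is
$$\Pr[Z>B-t]\le e^{-(B-t)^2/2\sigma^2}\Pr[0\le Z\le t]\le e^{-\ell}=\delta/2.$$

Completing the square gives
$$\varphi(z)^\lambda\varphi(z-t)^{1-\lambda}=e^{\lambda(\lambda-1)t^2/2\sigma^2}\varphi(z+(\lambda-1)t).$$
The center of $A$ is nonnegative, so moving $A$ to the right cannot increase its Gaussian mass. Integrating over $A$ and dividing by $\int_A\varphi$ yields $D_\lambda(P'\|Q')\le\lambda t^2/2\sigma^2$. □

## B Proof of Lemma 4.2

**Proof:** For feasible $T$ and $(z_i)$,
$$\sum_i\langle z_i,u_i\rangle^2\le\sum_iz_i^\top Tz_i\le\operatorname{tr}T.\tag{2}$$
The program defining $\gamma$ is strictly feasible. By semidefinite duality, there are $X_i\succeq0$ with $\sum_iX_i=I$ and $\sum_iu_i^\top X_iu_i=\gamma(u)^2$.

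Put $z_i=X_iu_i/\sqrt{u_i^\top X_iu_i}$, or $z_i=0$ if the denominator vanishes. Then $\langle z_i,u_i\rangle^2=u_i^\top X_iu_i$, and $z_iz_i^\top\preceq X_i$ by Cauchy-Schwarz. This proves the formula. The other claims follow from it directly. □

## C Proof of Theorem 4.4

**Proof:** Put $\kappa=3\sqrt\rho$.

*Step 1: a bound for one pair of neighbors.* Suppose $P\approx_{\rho,\delta}Q$. Let a statistic $f$ have means $\mu_P,\mu_Q$ and finite standard deviations $\sigma_P,\sigma_Q$. We claim that
$$|\mu_P-\mu_Q|\le\kappa(\sigma_P+\sigma_Q).\tag{3}$$
This follows from a known Hellinger inequality [18], whose proof we include.

Let $\phi,\psi$ be the square roots of the two densities, and let $A=\langle\phi,\psi\rangle$ in $L^2$. The function $(f-\mu_P)\phi$ has norm $\sigma_P$ and is orthogonal to $\phi$. Hence
$$|\langle f\phi,\psi\rangle-\mu_PA|\le\sigma_P\sqrt{1-A^2}.$$
The same holds for $Q$, so $|\mu_P-\mu_Q|\le(\sigma_P+\sigma_Q)\sqrt{A^{-2}-1}$.

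Since $D_{1/2}(P'\|Q')\le D_1(P'\|Q')\le\rho$, we have $A\ge(1-\delta)e^{-\rho/2}$. Using $\delta\le\rho/4\le1/4$, we get $A^{-2}-1\le e^{5\rho/3}-1\le5\rho$. This proves (3).

*Step 2: the distribution $\pi$.* Consider an establishment $i$ with $K=|x_i|\ge1$.

- If $K<2/\alpha$, let $s=1$ and $L=K$.
- Otherwise, let $s=\lfloor\alpha K/2\rfloor$ and $L=\lfloor1/\alpha\rfloor$.

Its levels are the sizes $t_j=K-(L-j)s$ for $0\le j\le L$. In the first case, consecutive levels give worker neighbors. In the second, $t_j\ge K/2$ and $s\le\alpha t_j$, so they give employer neighbors.

In the first case, $Ls=K$ and $L\le2/\alpha$. In the second, $Ls\ge K/8$ and $L\le1/\alpha$. As $\alpha\le\sqrt\rho$, both cases give
$$\frac{K(2\kappa L+2)}{Ls}\le\frac{64\sqrt\rho}{\alpha}.\tag{4}$$

Give weight $1+\kappa$ to each end level and weight $2\kappa$ to each interior level. The total weight is $2\kappa L+2$. Let $\pi_i$ be the normalized distribution, and let $\pi$ be the product of the $\pi_i$.

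*Step 3: summing along a line.* We may assume that the error is finite on the support of $\pi$. Write $u=u(x,v)$, and take maximizers $z_i$ in Lemma 4.2 with $\langle z_i,u_i\rangle\ge0$. Let $b_i(y)$ be the mean of $\langle z_i,\mathcal M(y)-q(y)\rangle$, and let $r_i(y)$ be its root mean square.

Fix the levels of all establishments other than $i$. Let $y^j$ be the database in which $i$ is at level $j$. By (3),
$$s\langle z_i,w_{iv_i}\rangle+b_i(y^{j+1})-b_i(y^j)\le\kappa\big(r_i(y^j)+r_i(y^{j+1})\big).$$
Sum over $j$. The biases telescope, and $|b_i|\le r_i$ at the two ends. Therefore
$$Ls\,\langle z_i,w_{iv_i}\rangle\le(2\kappa L+2)\,\mathbb E_{j\sim\pi_i}r_i(y^j).$$
Averaging over the other levels and using (4), we obtain
$$\langle z_i,u_i\rangle\le\frac{64\sqrt\rho}{\alpha}\,\mathbb E_\pi r_i(y).$$
Now square, apply Jensen's inequality, and sum over $i$. Since $\sum_iz_iz_i^\top\preceq I$, we have $\sum_ir_i(y)^2\le\mathrm{err}(\mathcal M,y)^2$. The theorem follows. □

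## D Proof of Lemma 5.1

**Proof:** (a) Write $T=T(u)$. Take maximizers $z_j$ in Lemma 4.2 with $c_j=\langle z_j,u_j\rangle\ge0$. Both inequalities in (2) are then equalities.

The first equality gives $(T-u_ju_j^\top)z_j=0$, that is, $Tz_j=c_ju_j$. The second gives $T(I-\sum_jz_jz_j^\top)=0$. Together they imply
$$T=\sum_jc_ju_jz_j^\top.\tag{5}$$

Fix $i$, $y$ and a unit vector $e$, and let $\Pi=I-ee^\top$. Define $z_i'=e$, and $z_j'=\Pi z_j$ for $j\ne i$. Then $\sum_jz_j'z_j'^\top\preceq\Pi+ee^\top=I$. By Lemma 4.2 and (5),
$$\begin{aligned}\gamma(u^{i\leftarrow y})^2&\ge\langle e,y\rangle^2+\sum_{j\ne i}\big(c_j-\langle e,z_j\rangle\langle e,u_j\rangle\big)^2\\&\ge\langle e,y\rangle^2+\gamma(u)^2-c_i^2-2e^\top Te+2c_i\langle e,z_i\rangle\langle e,u_i\rangle.\end{aligned}$$
Since $\|z_i\|\le1$ and $u_iu_i^\top\preceq T$, the last term is at least $-c_i^2-e^\top Te$. Thus $\langle e,y\rangle^2\le3e^\top Te+\mu$ for every unit vector $e$, which is the claimed matrix inequality.

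Keeping $z_j$ for $j\ne i$ and replacing $z_i$ by $0$ shows that $\gamma(u^{i\leftarrow y})^2\ge\gamma(u)^2-c_i^2$. Hence $\mu\ge0$.

(b) For $S\succeq0$ and $\mu\ge0$,
$$yy^\top\preceq S+\mu I\quad\Longrightarrow\quad\operatorname{dist}(y,\mathcal E(S))^2\le\mu.\tag{6}$$
Indeed, $\langle e,y\rangle\le\sqrt{e^\top Se}+\sqrt\mu$ for every unit vector $e$. The right side is the support function of the sum of $\mathcal E(S)$ and a ball of radius $\sqrt\mu$.

Apply (a) and (6) with $y=u_i'$. The tuples $u^{i\leftarrow u_i'}$ and $u$ have the same distribution, so the two $\gamma$ terms cancel in expectation. This leaves
$$\mathbb E\operatorname{dist}(u_i',\mathcal E(3T(u)))^2\le2\,\mathbb Ec_i^2.$$
Summing over $i$ completes the proof. □

## E Proof of Theorem 5.2

**Proof:** Put $r=\sqrt{\ell/\rho}$. By (1), $r\ge\sqrt2$ and $\alpha r\le1/16$. Hence $0\le\eta_i\le4\alpha(1+2r)<\ln2$, and
$$2|h_i|\le N_i\le4|h_i|.$$
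Also $\rho/\beta^2\ge128$, so $k\ge\rho/(2\beta^2)$.

*Privacy.* Let $h\ne h'$ be $\beta$-employer neighbors that differ at establishment $i$. They have the same zero entries. We analyze three stages.

1. *The sizes.* We have $|\ln|h_i|-\ln|h_i'||\le\beta$. By Lemma 2.4, releasing $N=(N_1,\dots,N_n)$ costs at most $(\rho/4,\delta)$. Fix $N$ in the common support. Then $N_i\ge2\max(|h_i|,|h_i'|)$, and so
$$\sum_v|h_{iv}-h'_{iv}|/N_i\le\beta/2.\tag{7}$$

2. *The draws.* The masses $h_{iv}/N_i$ and $h'_{iv}/N_i$ are within a factor $1+\beta$. The two remaining masses are at least $1/2$ and differ by at most $\beta/2$, so they are also within that factor. By (F3) and (F1), releasing all the draws costs $(k+1)\beta^2/2\le\rho/2$.

3. *The Gaussian term.* Given $N$ and the draws, $S$, $a$ and the survey term are the same for $h$ and $h'$. The ellipsoid is symmetric and convex, and $a(0)=0$. By (7), the two values of $\sum_j\mathbb E_{p_j}a$ therefore differ by a vector in $(\beta/2)\mathcal E(S)$. By (F2) and post-processing by $S^{1/2}$, this stage costs $\rho/4$.

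The total is at most $(\rho,\delta)$ by (F1).

*Error.* Given $N$ and the pilot $u^0$, the output has mean $\sum_i\mathbb E_{p_i}(a+b)=q(h)$. Its mean squared error is at most
$$\frac{3\beta^2}{2\rho}\gamma(u^0)^2+\frac1k\sum_i\mathbb E_{y\sim p_i}\|b(y)\|^2.$$
By Lemma 5.1(b), the expectation of this bound over the pilot is at most
$$\Big(\frac{3\beta^2}{2\rho}+\frac2k\Big)\mathbb E\gamma(u^0)^2\le\frac{22\alpha^2}{\rho}\,\mathbb E\gamma(u^0)^2.$$
We can generate the pilot by drawing a random transversal $v$ of $h$ and multiplying each $u(h,v)_i$ by either $0$ or $N_i/|h_i|\le4$. Lemma 4.2 gives $\mathbb E\gamma(u^0)^2\le16\Lambda(h)^2$, and the bound follows. □

## F Proof of Theorem 5.3

**Proof:** With $r$ as in Appendix E, every threshold satisfies $0\le\tau_{iv}\le2(1+\sqrt2\,r)\le1/(2\alpha)$. Both parts of $x$ are at most $x$, so they lie in $\mathcal F$.

*Employer neighbors.* Fix $\tau$. If $x_{iv}\ne x'_{iv}$, then
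$$1\le|x_{iv}-x'_{iv}|\le\alpha\min(x_{iv},x'_{iv}).$$
Both counts are therefore at least $1/\alpha\ge2\tau_{iv}$. Both low parts equal $\tau_{iv}$, and each high part is at least half of its count. So the inputs to $\mathcal M_0$ coincide, and the inputs to $\mathcal M_1$ are $2\alpha$-employer neighbors. The outputs are $\approx_{\rho,\delta}$ for each $\tau$, and hence unconditionally by (F1).

*Worker neighbors.* Let $x'$ have one more worker than $x$, in entry $(i,v)$. Fix all the other thresholds. Take as a first stage the variable $\tau_{iv}$ in the run on $x$, and the variable $\tau_{iv}-1$ in the run on $x'$. By Lemma 2.4, their laws are $\approx_{\rho/2,\delta/2}$.

At a common value $t$, the two thresholds are $t$ and $t+1$, and
$$\min(x_{iv}+1,t+1)=\min(x_{iv},t)+1.$$
So the inputs to $\mathcal M_1$ coincide, and the inputs to $\mathcal M_0$ are worker neighbors. The second stage costs $(\rho/2,\delta/2)$, and (F1) gives the claim.

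*Error.* We have $q(x)=q(x^{\rm lo})+q(x^{\rm hi})$, so the first bound is Minkowski's inequality. Given $\tau$, the two error vectors are independent. If one has mean zero, the cross term in the squared Euclidean norm vanishes. □

## G Proof of Theorem 5.4 and Corollary 5.5

**Proof:** By Theorems 5.2 and 5.3, Theorem 5.4 follows once we show that $h\le x$ implies $\Lambda(h)\le\Lambda(x)$.

Let $v$ be a random transversal of $h$. Independently, let $\xi_i$ be independent Bernoulli variables with means $|h_i|/|x_i|$. Put $\tilde u_i=\xi_i|x_i|w_{iv_i}$, taking $\xi_i=0$ and $\tilde u_i=0$ when $h_i=0$. Then $\mathbb E_\xi\tilde u=u(h,v)$. By convexity, $\Lambda(h)^2\le\mathbb E\gamma(\tilde u)^2$.

For each type $t$,
$$\Pr[\xi_i=1,\ v_i=t]=h_{it}/|x_i|\le x_{it}/|x_i|.$$
We can therefore couple a random transversal $v^*$ of $x$ so that $v_i^*=v_i$ whenever $\xi_i=1$. Then $\tilde u_i=\xi_iu(x,v^*)_i$, and Lemma 4.2 gives $\mathbb E\gamma(\tilde u)^2\le\Lambda(x)^2$.

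The upper bound in the corollary follows by taking the infimum over $\mathcal M_0$. For the lower bound, a private mechanism is in particular private for worker neighbors, so $\mathrm{OPT}\ge\mathrm{OPT}^{\rm w}$. Since $\mathcal F$ contains the clones of its members, Theorem 4.4 gives $\mathrm{OPT}\ge\alpha^2\Lambda(\mathcal F)^2/(4096\rho)$. Average the two inequalities. □

## H Proof of Theorem 5.6

**Proof:** For the lower bound, apply Theorem 4.4 to the queries in $J$ and use $\|y\|_\infty^2\ge\|y|_J\|_2^2/|J|$.

For the upper bound, Theorem 5.3 reduces the task to constructing a suitable $\mathcal M_1$.

*The algorithm.* On input $h$, form $\beta$, $N_i$ and $p_i$ as in Algorithm 1. Let $U_i$ be the support of $p_i$. Put $k=\lfloor\rho/(R\beta^2)\rfloor$. The assumption on $\alpha$ gives $k\ge R$ and $k\ge\rho/(2R\beta^2)$. Starting from the set $J$ of all queries, repeat the following steps with all vectors restricted to $J$.

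1. Minimize $\operatorname{tr}S+\sum_i\mu_i$ over $S\succeq0$ and $\mu_i\ge0$, subject to $yy^\top\preceq S+\mu_iI$ for all $i$ and all $y\in U_i$. Break ties by a fixed rule.
2. Compute the estimate in the last line of Algorithm 1, using this $S$, $k$ fresh draws per establishment, and Gaussian covariance $R\beta^2S/(2\rho)$.
3. Give query $j$ the score $s_j=S_{jj}+\frac1k\sum_{i,l}b(u_i^l)_j^2$. Publish the $\lceil|J|/2\rceil$ estimates with the smallest scores, and remove those queries from $J$.

There are $R$ rounds, and the sizes of the sets $J$ sum to at most $2m$.

*Privacy.* Given $N$, employer neighbors have the same sets $U_i$. So $S$ is determined by $N$ and the earlier rounds, and the scores are functions of $S$ and the draws. As in Appendix E, each round costs $\rho/(2R)$ for the draws and $\rho/(4R)$ for the Gaussian term. Including the sizes, the total is at most $(\rho,\delta)$.

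*Error.* Suppose $h\le x$, and put $G=4\Lambda_\infty(x)$. By Lemma 4.2, every $u\in\prod_iU_i$ satisfies $\gamma(u|_J)^2\le G^2|J|$ for all $J$. Taking $|J|=1$ shows that every coordinate of every vector in $U_i$ is at most $G$ in absolute value.

Apply Lemma 5.1(a) to a tuple in $\prod_iU_i$ that maximizes $\gamma(u|_J)$. It shows that $S=3T(u|_J)$ and $\mu_i=2c_i^2$ are feasible in step 1. The optimum is therefore at most $5G^2|J|$. By (6), the scores sum to at most this optimum. Hence every published query has $s_j\le10G^2$.

Condition on $N$ and the earlier rounds, and fix $j\in J$ with $S_{jj}\le10G^2$. Since $|a(y)_j|\le\sqrt{S_{jj}}$, the independent variables $X_{il}=b(u_i^l)_j/k$ are bounded in absolute value by $D=5G/k$. Put $\hat V=\sum X_{il}^2$ and $V=\mathbb E\hat V$. Note that $\hat V\le s_j/k$.

We use Bernstein's inequality, the lower-tail inequality for sums of independent nonnegative variables, and the Gaussian tail bound [2]. For each $t>0$, with probability at least $1-5e^{-t}$, they give respectively
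$$\Big|\sum(X_{il}-\mathbb EX_{il})\Big|\le\sqrt{2Vt}+2Dt,\qquad V\le\hat V+\sqrt{2D^2Vt},\qquad|g_j|\le\sqrt{S_{jj}t/k}.$$
The middle inequality implies $V\le2\hat V+2D^2t$.

Take a union bound over all rounds and all such $j$. With probability at least $1-10me^{-t}$, every published answer has error $O\big(G(\sqrt{t/k}+t/k)\big)$. Integrating this tail, and using $\ln(10m)=O(R)$ and $k\ge R$, gives
$$\mathrm{err}_\infty(\mathcal M_1,h)=O\big(G\sqrt{R/k}\big)=O\big(R\alpha\Lambda_\infty(x)/\sqrt\rho\big).\qquad\square$$

## I Proof of Corollaries 6.1 and 6.2

**Proof:** For a marginal, $u(x,v)_i=|x_i|e_{j(i)}$ for some entry $j(i)$ of the table. Every feasible $T$ has $T_{jj}\ge\max_{i:j(i)=j}|x_i|^2$, where an empty maximum is zero. The diagonal matrix with these entries is feasible, so $\gamma^2$ is the sum of these maxima.

At most $d$ distinct establishments contribute to this sum in each workplace cell. Equality in Corollary 6.1 is attained by giving the $d$ largest establishments their full sizes and a different single category each.

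For Corollary 6.2, draw the sizes $t_i$ from the product distribution $\pi$ of Appendix C. Let $Y_i$ be the output for establishment $i$. The $t_i$ remain independent given all the $Y_i$. So the mean squared error of any estimator is at least
$$\sum_i\|w_{iv_i}\|^2\,\mathbb E\operatorname{Var}(t_i\mid Y_i).$$
The $i$-th term is the average squared error under $\pi_i$ of the private one-establishment mechanism $\mathbb E[t_i\mid Y_i]\,w_{iv_i}$. By Theorem 4.4 with $n=1$, it is at least $\alpha^2\|u(x,v)_i\|^2/(4096\rho)$. □
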